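\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{con}{Contribution}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pv}{\mathfrak{P}}

\title{The Worst-Case Price of Size Adaptivity\\ in Detecting Symmetric Classes of Anomalies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among $V$ independent Gaussian observations, we want to detect a structured subset with elevated mean whose size is unknown. Adaptation to the size is known to be free in several examples, where the detection boundary can be computed. We give a general law that does not use the boundary. Suppose that the candidate sets of each size form a class invariant under a transitive group, and that larger candidates contain smaller ones. Suppose that a test knowing the size $k$ has nontrivial power at signal level $\theta$, and that $\delta=\theta^2k^2/V\to0$, which says that the sum test is powerless. Then one test, ignorant of the size, has power tending to one once the signal is multiplied by $(1+o(1))\sqrt{1+\log\log V/\log(1/\delta)}$. For every finite positive limit of the ratio under the root, some family requires this factor. A similar upper bound holds for submatrices of every shape. When the ratio is bounded and the signal per entry vanishes, a rank test attains the same bounds in every natural exponential family with two-sided exponential moments, without knowing the family. The main tool is a sharp $L^1$ noise sensitivity inequality. We make no claim of computational efficiency.
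\end{abstract}

\section{Introduction}\label{sec:intro}

Many data sets are searched for a group of entries that are larger than the rest. The group may be a submatrix of a gene expression array, a connected region of a sensor network, or a clique in a weighted graph. The analyst usually knows what kind of group to look for, but rarely knows how large it is.

The standard remedy is to run one test per size and apply a Bonferroni correction. Although the correction is conservative, it has repeatedly turned out to cost nothing at first order. This happens for intervals and other geometric objects \citep{adh}, for communities \citep{av} and for balanced submatrices \citep{bi}. \citet{lg} showed that for submatrices the phenomenon survives calibration by permutation, and that a small net of sizes is enough. The proofs share one plan: find the detection boundary for a known size, and check that the corrected test reaches it. This plan does not say why adaptation is free or when it stops being free. It is also unavailable for the many structures whose boundary is not known.

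\subsection{Size adaptive detection}

We observe independent variables $\mathbf X=(X_i:i\in\cV)$, where $|\cV|=V$. For now $X_i\sim\mathcal N(\mu_i,1)$. Let $\bS_j$ be a class of subsets of $\cV$ of size $k_j$. An oracle who knows the size tests
\begin{center}
$H_0$: $\mu=0$\qquad vs\qquad $H_1(j)$: $\mu=\theta\1_S$ for some $S\in\bS_j$.
\end{center}
The \emph{price of size adaptivity} is the factor by which $\theta$ must grow for a test that does not know $j$ to succeed where the oracle does. We bound it in terms of
\begin{equation}\label{delta}
\delta=\theta^2k_j^2/V,
\end{equation}
the squared signal-to-noise ratio of the statistic $\sum_iX_i$. We work where $\delta$ is small, so that the structure of $S$ has to be used. We call a class \emph{symmetric} if it is invariant under a transitive group of permutations of $\cV$.

\begin{con}
For every symmetric class with $\delta\to0$, we show that if some test has nontrivial power at $\theta$, then for fixed $\kappa>1$ some test of level $\delta^{\kappa^2-1-o(1)}$ has power tending to one at $\kappa\theta$. Hence a Bonferroni correction over $J$ such classes costs a factor of at most $(1+o(1))\sqrt{1+\log J/\log(1/\delta)}$. Neither the exponent nor the factor can be improved in general.
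\end{con}

\begin{con}
For nested families of symmetric classes with $\log\log V/\log(1/\delta)\to b<\infty$, we show that the worst-case price of size adaptivity is exactly $\sqrt{1+b}$. In particular, in every such family adaptation is free at all sizes below $V^{1/2-c}$, for any fixed $c>0$. For submatrices of any shape it is free when $\log(1/\delta)/\log\log V\to\infty$.
\end{con}

\begin{con}
We show that these bounds are attained by a rank test, valid under every exchangeable null. The comparison is with an oracle who knows both the size and the noise distribution. It holds in natural exponential families with two-sided exponential moments, when the oracle's signal per entry tends to zero and the total signal is $O(\sqrt V)$.
\end{con}

Our tests are obtained from the minimax theorem. They settle what is statistically possible, and are not fast algorithms.

\subsection{More related work}

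Detection of a general class of sets in Gaussian noise was formulated by \citet{abdl}, and clusters in networks are studied by \citet{acd}. That adaptation can cost an iterated logarithm goes back to \citet{spok}. For submatrices, \citet{kc} obtain the minimax rate for all shapes up to constant factors, and an adaptive test attaining it under a mild condition. \citet{gm} find sharp asymptotics of the risk for square submatrices. Adaptive detection of heterogeneous blocks is studied in arXiv:2612.47594. These recent results concern specific structures. We know of no earlier sharp bound on the price of adaptation that holds for all symmetric classes.

Permutation and rank scans are analyzed by \citet{actw} for intervals and by \citet{al} for submatrices. Their rank scans lose a constant factor in general. Rank tests that adapt to the distribution go back to \citet{hajek}. Comparisons between noise models are given by \citet{kun} for low-degree tests and by \citet{cpr} for second moments of likelihood ratios. Our Lemma~\ref{lem:compare} is an instance of the tensorization of the less noisy order of channels; see \citet{mp}.

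That symmetry forces sharp transitions is the idea of \citet{fk}. That monotone functions with little linear correlation are noise sensitive is the theorem of \citet{bks}, with quantitative Gaussian forms due to \citet{kms} and \citet{bou}. From this literature we borrow the plan of applying hypercontractivity to partial derivatives. Carried out in $L^2$, as is usual, that plan gives the exponent $(\kappa^2-1)/2$ in our problem. The sharp exponent comes from an $L^1$ inequality, Lemma~\ref{lem:key}, which we believe is new.

\subsection{Content}

Section~\ref{sec:bound} sets up the framework. Section~\ref{sec:bonf} bounds the price of a Bonferroni correction. Section~\ref{sec:size} treats unknown size and gives the matching lower bound. Section~\ref{sec:rank} presents the rank test. The proofs are in Section~\ref{sec:proof}.

\section{The detection boundaries}\label{sec:bound}

Write $\P_\mu$ and $\E_\mu$ for probability and expectation under $\mathcal N(\mu,I)$. A test is a measurable function $\psi$ with values in $[0,1]$. It has level $\alpha$ if $\E_0\psi\le\alpha$, and its power at $\mu$ is $\E_\mu\psi$. Inequalities between vectors, and monotonicity of functions, are meant coordinatewise. The Euclidean norm is $|\cdot|$.

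Let $\bS_{m,n}$ be the class of $m\times n$ submatrices of an $M\times N$ matrix. For large, sparse submatrices of balanced shape with $\delta\to0$, \citet{bi} locate the detection boundary at
\[
\theta^2=\frac{2\{m\log(M/m)+n\log(N/n)\}}{mn}.
\]
The guarantee of \citet{lg} is stated relative to this formula, and assumes among other things that $\log^3(M\vee N)=o(m\wedge n)$. The formula is not the boundary for all shapes \citep{kc}. Since we treat general classes, we compare directly with the best test.

\begin{Def}
Let $\Theta\subset\R_+^{\cV}$ be a finite set of nonnegative mean vectors. It is \emph{$\gamma$-detectable} if some test satisfies $\min_{\mu\in\Theta}\E_\mu\psi-\E_0\psi\ge\gamma$. It is \emph{symmetric} if it is invariant under a transitive group of permutations of $\cV$. We put
\[
\delta(\Theta)=\max_{\mu\in\Theta}\frac1V\Big(\sum_i\mu_i\Big)^2 .
\]
\end{Def}

For a class $\bS$ we write $\theta\bS=\{\theta\1_S:S\in\bS\}$, so that $\delta(\theta\bS_j)$ is \eqref{delta}. For small $\gamma$, detectability asks only that the oracle do slightly better than guessing.

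\section{The price of a Bonferroni correction}\label{sec:bonf}

A Bonferroni correction lowers the level of each test. The first theorem says how much signal makes up for this.

\begin{thm}\label{thm:level}
For every $\eps\in(0,1)$ there is $\delta_0>0$, depending only on $\eps$, with the following property. Let $\Theta\subset\R_+^{\cV}$ be finite, symmetric and $\eps$-detectable, with $\delta=\delta(\Theta)\le\delta_0$. Let $\alpha\in(0,1)$ and
\begin{equation}\label{kappa}
\kappa=(1+\eps)\sqrt{1+\frac{\log(1/\alpha)}{\log(1/\delta)}} .
\end{equation}
Then some test of level $\alpha$ has power at least $1-\eps$ at every $\mu'$ such that $\mu'\ge\kappa\mu$ for some $\mu\in\Theta$.
\end{thm}

Taking the maximum of $J$ such tests gives the following.

\begin{cor}\label{cor:bonf}
Let $\Theta_1,\dots,\Theta_J$ each satisfy the assumptions of Theorem~\ref{thm:level}. There is one test of level $\alpha$ that has power at least $1-\eps$ at $\mu'$ whenever, for some $j$ and $\mu\in\Theta_j$,
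\[
\mu'\ge(1+\eps)\sqrt{1+\frac{\log(J/\alpha)}{\log(1/\delta(\Theta_j))}}\;\mu .
\]
\end{cor}

Thus $\delta^{-o(1)}$ symmetric hypotheses can be combined at no first-order cost. They may differ in size, in shape or in signal profile.

Both structural assumptions are needed. The set consisting of one coordinate vector is nonnegative, with $\delta=1/V$. The set $\{v,-v\}$, with $v=V^{-1/2}(1,\dots,1,-1,\dots,-1)$ summing to zero, is symmetric, with $\delta=0$. Both are $\gamma$-detectable for a fixed $\gamma>0$, and in neither case does a bounded multiple of the signal make both errors tend to zero.

\section{Size adaptive tests}\label{sec:size}

There may be as many as $V$ sizes, and Corollary~\ref{cor:bonf} with $J=V$ loses a constant factor or more. As in \citet{lg}, we pass to a net. Here its purpose is to save power rather than time.

\subsection{Nested families}

\begin{Def}
A \emph{nested family} is a sequence of symmetric classes $\bS_1,\dots,\bS_J$, with set sizes $k_1<\dots<k_J$, such that every member of $\bS_{j+1}$ contains a member of $\bS_j$.
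\end{Def}

Examples are the connected sets of a vertex-transitive graph, such as a discrete torus, and the vertex sets of its self-avoiding paths. Others are the edge sets of cliques, of trees or of matchings in a complete graph.

In this generality, close sizes need not have close boundaries. We therefore place the net on the signal level, and attach to each level the smallest size that is detectable there.

\begin{thm}\label{thm:size}
For every $\eps\in(0,1)$ there is $\delta_1>0$, depending only on $\eps$, such that every nested family on $V\ge3$ points admits one test of level $\eps$ with the following property. If $\theta\bS_j$ is $\eps$-detectable and $\delta=\theta^2k_j^2/V\le\delta_1$, then the test has power at least $1-\eps$ at every $\mu$ such that
\[
\mu\ge(1+\eps)\sqrt{1+\frac{\log\log V}{\log(1/\delta)}}\;\theta\1_S\qquad\text{for some }S\in\bS_j .
\]
\end{thm}

The factor is the right one.

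\begin{thm}\label{thm:lower}
For every $b\in(0,\infty)$ there is a sequence of nested families $\bS_1,\dots,\bS_J$ and signal levels $\theta_1,\dots,\theta_J$, with $\max_j\theta_j\to0$, such that:
\begin{enumerate}
\item[(i)] $\delta=\theta_j^2k_j^2/V$ does not depend on $j$ and tends to $0$, and $\log\log V\sim\log J\sim b\log(1/\delta)$;
\item[(ii)] $\theta_j\bS_j$ is $(1-o(1))$-detectable, uniformly in $j$;
\item[(iii)] for fixed $0<\kappa<\sqrt{1+b}$ and $\gamma>0$, the set $\bigcup_j\kappa\theta_j\bS_j$ is eventually not $\gamma$-detectable.
\end{enumerate}
\end{thm}

Since $\log J\sim b\log(1/\delta)$, the same example shows that the factors in Corollary~\ref{cor:bonf} and Theorem~\ref{thm:level} are sharp.

\subsection{Submatrices}

Submatrices have two size parameters and do not form a nested family. For them we use the binary approximation net of \citet{lg}. A convexity argument shows that rounding the size to this net barely moves the boundary, whatever the boundary is.

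\begin{thm}\label{thm:matrix}
For every $\eps\in(0,1)$ there is $\delta_1>0$, depending only on $\eps$, such that for all $M,N$ there is one test of level $\eps$ with the following property. If $\theta\bS_{m,n}$ is $\eps$-detectable and $\delta=\theta^2m^2n^2/(MN)\le\delta_1$, then the test has power at least $1-\eps$ at every $\mu$ such that
\[
\mu\ge(1+\eps)\sqrt{1+\frac{\log\{\log(eM)\log(eN)\}}{\log(1/\delta)}}\;\theta\1_S\qquad\text{for some }S\in\bS_{m,n}.
\]
\end{thm}

No relation among $M,N,m,n$ is assumed beyond $\delta\le\delta_1$.

\subsection{Asymptotic form}

Put $\Lambda=\log V$ for a nested family, and $\Lambda=\log(eM)\log(eN)$ for submatrices, where $V=MN$. Let $\bS$ be the class of the true size, and let $\delta=\delta(\theta\bS)$. Consider sequences of problems with
\begin{equation}\label{regime}
V\to\infty,\qquad\delta\to0,\qquad\limsup\frac{\log\Lambda}{\log(1/\delta)}\le b<\infty .
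\end{equation}
Take the supremum of the tests above over $\eps=\alpha2^{-l}$, $l\ge1$. This test has level $\alpha$, and it uses neither the size nor $\theta$. If $\theta\bS$ is $\gamma$-detectable for a fixed $\gamma\in(0,1)$, its power at $\kappa\theta\1_S$ tends to one for every fixed $\kappa>\sqrt{1+b}$, uniformly in $S\in\bS$.

Suppose in particular that the true size is at most $V^{1/2-c}$. The test based on $\max_iX_i$ succeeds at signal $2\sqrt{\log V}$, so we may assume that $\theta$ is no larger than this. Then $\delta\le4V^{-2c}\log V$, so $b=0$ and adaptation is free.

When $\delta\to\infty$ the sum test succeeds without knowing the size. A first-order price can therefore arise only when $\delta$ is bounded and is at least a negative power of $\log V$. Theorem~\ref{thm:lower} shows that it does arise there for some families. We do not decide whether it does for submatrices.

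\section{A power-preserving rank test}\label{sec:rank}

Let $\nu$ be a distribution with mean $0$ and variance $1$, such that $\phi(\theta)=\int e^{\theta x}\nu(dx)$ is finite for some $\theta>0$. In the \emph{$\nu$-model}, the $X_i$ are independent with densities $f_{\theta_i}(x)=e^{\theta_ix}/\phi(\theta_i)$ with respect to $\nu$, where $\theta_i\ge0$. The distribution $\nu$ is fixed and unknown.

Ranks are computed among all $V$ entries, with ties broken at random. By a \emph{rank $p$-value} we mean a function $\pv$ of the ranks such that $\P(\pv\le\alpha)\le\alpha$ for all $\alpha$ whenever the data are exchangeable. The next theorem needs no symmetry, and the vectors in $\Theta$ may have supports of different sizes and unequal entries.

\begin{thm}\label{thm:rank}
Let $\Theta\subset\R_+^{\cV}$ be a sequence of sets for which, in the Gaussian model, some tests have level tending to $0$ and power tending to $1$ uniformly on $\Theta$. There are rank $p$-values $\pv$, depending only on $\Theta$, with the following property. For every $\nu$ and every fixed $\eps>0$, we have $\pv\to0$ in probability in the $\nu$-model whenever there are $\mu\in\Theta$ with
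\[
\max_i\mu_i\to0,\qquad\theta_i\ge(1+\eps)\mu_i\ \text{ for all }i,\qquad\sum_i\theta_i=O(\sqrt V).
\]
\end{thm}

Some restriction on the total signal is unavoidable, since a constant vector $(\theta_i)$ gives exchangeable data. We can now compare with an oracle who knows $\nu$ as well as the size. Detectability in the $\nu$-model is defined as before, with the simple null $\nu^{\otimes V}$.

\begin{cor}\label{cor:rank}
For every sequence of nested families, and for submatrices, there are rank $p$-values $\pv$, depending only on the family, with the following property. Let $\phi$ be finite near $0$. Let $\theta\to0$, assume \eqref{regime}, and suppose that $\theta\bS$ is $\gamma$-detectable in the $\nu$-model for a fixed $\gamma>0$. Fix $\kappa>\sqrt{1+b}$. If $\theta_i\ge\kappa\theta$ on some $S\in\bS$ and $\sum_i\theta_i=O(\sqrt V)$, then $\pv\to0$ in probability.
\end{cor}

The last condition holds automatically for the signal $\kappa\theta\1_S$, whose sum is $\kappa\sqrt{\delta V}$. So when $b=0$, not knowing the size and the distribution together costs nothing at first order.

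\section{Technical proofs}\label{sec:proof}

Until Section~\ref{sec:proofrank}, expectations and $L^p$ norms of functions on $\R^{\cV}$ refer to $\P_0$. For $\rho\in(0,1)$ and $Z$ standard Gaussian, let $T_\rho g(x)=\E g(\rho x+\sqrt{1-\rho^2}Z)$. We use three classical inequalities, due to \citet{nelson}, \citet{borell} and \citet{pisier} respectively:
\begin{align}
\|T_\rho g\|_q&\le\|g\|_p&&\text{for }q>1,\ p=1+\rho^2(q-1),\label{hyper}\\
\E\log T_\rho g&\ge(1-\rho^2)^{-1}\log\E g^{1-\rho^2}&&\text{for bounded }g\ge0,\label{reverse}\\
\E|g-\E g|&\le\sqrt{\pi/2}\;\E|\nabla g|&&\text{for smooth Lipschitz }g.\label{poincare}
\end{align}
For a finitely supported prior $\pi$ on $\R_+^\cV$, let $\P_\pi$ be the mixture of the $\P_\mu$. Its likelihood ratio $L(x)=\int e^{\langle\mu,x\rangle-|\mu|^2/2}\pi(d\mu)$ is nondecreasing, and $\TV(\P_\pi,\P_0)=1-\E\min(L,1)$. Multiplying every $\mu$ by $\rho$ turns $L$ into $T_\rho L$. Also $\E_{\mu/\rho}T_\rho\psi=\E_\mu\psi$, so scaling up a set preserves $\gamma$-detectability.

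The upper bounds rest on the following inequality, in which $T_\rho$ acts on each component.

\begin{lem}\label{lem:key}
Let $b>0$ and $\rho\in(0,1)$ satisfy $(1+b)\rho^2<1$. There are $c,C>0$, depending only on $b$ and $\rho$, such that for every $\delta\in(0,1)$ and every measurable $F:\R^{\cV}\to\R_+^{\cV}$ with
\[
|F|\le\delta^{-b},\qquad\E|F|\le1,\qquad|\E F|^2\le\delta,
\]
we have $\E|T_\rho F|\le C\delta^c$.
\end{lem}

\begin{proof}
Let $B=\delta^{-b}$ and $U=F/|F|$, with $0/0=0$. We split each component by the dyadic size of $U_i$. For $a=(i,l)$ with $l\in\{0,1,\dots\}$, put
\[
u_a=2^{-l},\qquad U_a=U_i\1\{u_a/2<U_i\le u_a\},\qquad H_a=|F|U_a,\qquad m_a=\E H_a .
\]
We have $\sum_aU_a^2\le1$, $u_aU_a\le2U_a^2$ and $\sum_lm_{(i,l)}=\E F_i$. As all terms are nonnegative,
\begin{equation}\label{levels}
H_a\le Bu_a,\qquad\sum_au_am_a\le2,\qquad\sum_am_a^2\le\delta .
\end{equation}
Let $H=(H_a)$, and let $\eta\in(0,1/2]$ be chosen later.

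\emph{Step 1: from $F$ to $H$.} Let $X,X'$ be standard Gaussian vectors with correlation $\rho$, and let $G=T_\rho F/|T_\rho F|$. Then
\[
\E|T_\rho F|=\E\Big[|F(X)|\sum_iU_i(X)G_i(X')\Big].
\]
Since $|U|,|G|\le1$, the indices with $G_i<\eta U_i$ or $U_i<\eta G_i$ contribute at most $2\eta$ to the inner sum. For any other index with $U_i>0$, the pair $a=(i,l)$ with $U_a=U_i$ satisfies $\eta G_i\le u_a\le2G_i/\eta$. Define
\[
G_a=G_i\1\{\eta G_i\le u_a\le2G_i/\eta\}.
\]
For each $i$, at most $2\log_2(2/\eta)$ of these are nonzero, so $\sum_aG_a^2\le2\log_2(2/\eta)$. Conditioning on $X'$ and using the Cauchy--Schwarz inequality,
\begin{equation}\label{step1}
\E|T_\rho F|\le2\eta+\E\sum_aH_a(X)G_a(X')\le2\eta+\sqrt{2\log_2(2/\eta)}\;\E|T_\rho H| .
\end{equation}

\emph{Step 2: small and large components.} Let $A_a=\{T_\rho H_a>\eta u_a\}$. Off $A_a$ we have $(T_\rho H_a)^2\le\eta u_aT_\rho H_a$. On $A_a$ we use the Cauchy--Schwarz inequality in the form
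\[
(T_\rho H_a)^2\le T_\rho|F|\cdot T_\rho(|F|U_a^2)\le T_\rho|F|\cdot u_aT_\rho H_a .
\]
Sum over $a$, take square roots and integrate. By \eqref{levels}, $\E T_\rho|F|\le1$ and Cauchy--Schwarz again,
\begin{equation}\label{step2}
\E|T_\rho H|\le\sqrt{2\eta}+\Big(\sum_au_a\E[T_\rho H_a;A_a]\Big)^{1/2}.
\end{equation}

\emph{Step 3: hypercontractivity near $L^1$.} Fix $s\in(0,1]$ so small that $1-\rho^2-b\rho^2(1+s)>0$. Put $p=1+\rho^2s$ and $\tau=s(1-\rho^2)/p\in(0,1)$. Then $(1+s)/p=1+\tau$ and $(p-1)(1+s)/p=s-\tau$. By \eqref{hyper} and $\E H_a^p\le m_a(Bu_a)^{p-1}$,
\begin{align*}
u_a\E[T_\rho H_a;A_a]&\le u_a(\eta u_a)^{-s}\|H_a\|_p^{1+s}\le u_a(\eta u_a)^{-s}m_a^{1+\tau}(Bu_a)^{s-\tau}\\
&=\eta^{-s}B^{s-\tau}(u_am_a)^{1-\tau}(m_a^2)^{\tau}.
\end{align*}
By H\"older's inequality and \eqref{levels}, the sum over $a$ is at most $2\eta^{-1}\delta^{c_1}$, where
\[
c_1=\tau-b(s-\tau)=\frac sp\big\{1-\rho^2-b\rho^2(1+s)\big\}>0 .
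\]
Take $\eta=\delta^{c_1/2}/2$. Then \eqref{step2} gives $\E|T_\rho H|\le3\delta^{c_1/4}$, and \eqref{step1} gives the claim with $c=c_1/5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:level}}

Put $\ell=\log(1/\delta)$, $\beta=\log(1/\alpha)/\ell$ and $h=\eps/2$. Define
\[
b=h\min\big(\lceil\beta/h\rceil,\lceil h^{-2}\rceil\big),\qquad\kappa_1^2=(1+\eps)(1+b).
\]
The number $b$ ranges over a finite set determined by $\eps$. So the constants below depend only on $\eps$, and each $o(1)$, taken as $\delta\to0$, is uniform in $V$, $\Theta$ and $\alpha$.

\emph{Step 1: a test of level $\delta^b$ for each invariant prior.} Let $\pi$ be a prior on $\Theta$ that is invariant under the group. By transitivity, $\bar\mu=\int\mu\,\pi(d\mu)$ is a constant vector, so $|\bar\mu|^2\le\delta$. Let $L$ be the likelihood ratio of the prior scaled by $\kappa_1$, and put
\[
B=\delta^{-b},\qquad f=\min(L,B),\qquad\sigma^2=(1+\eps)^{-1/2},\qquad\rho^2=\frac{\sigma^2}{1+b}.
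\]
Then $\rho\sigma=1/\kappa_1$ and $(1+b)\rho^2<1$. We apply Lemma~\ref{lem:key} to the gradient of $g=T_\sigma f$.

Since $f$ is nondecreasing, $\nabla g\ge0$. Since $L-f$ is also nondecreasing, Gaussian integration by parts gives
\[
\E\partial_ig=\sigma\E[X_if]\le\sigma\E[X_iL]\le\kappa_1\bar\mu_i .
\]
Thus $|\E\nabla g|^2\le\kappa_1^2\delta$. Next, $\nabla g(x)=C_\sigma\E[Zf(\sigma x+\sqrt{1-\sigma^2}Z)]$ with $C_\sigma=\sigma/\sqrt{1-\sigma^2}$. For a unit vector $e$ and $t\ge0$, we have $\langle e,Z\rangle\le t+(\langle e,Z\rangle-t)_+$, and the last term has mean at most $e^{-t^2/2}$. Hence
\[
|\nabla g|\le C_\sigma\big(tg+Be^{-t^2/2}\big).
\]
The choice $t=0$ gives $|\nabla g|\le C_\sigma B$. The choice $t=\sqrt{2b\ell}$ gives $\E|\nabla g|\le C_\sigma(1+\sqrt{2b\ell})$, because $\E g\le1$. So Lemma~\ref{lem:key} applies to $F=\nabla g/A$, where $A=\kappa_1+C_\sigma(1+\sqrt{2b\ell})$. By \eqref{poincare} and $\nabla T_\rho g=\rho T_\rho\nabla g$,
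\[
\E\big|T_{1/\kappa_1}f-\E f\big|=\E|T_\rho g-\E g|\le\sqrt{\pi/2}\,AC\delta^c=o(1).
\]
Now $T_{1/\kappa_1}L$ is the likelihood ratio of $\P_\pi$, and $\TV(\P_\pi,\P_0)\ge\eps$ by detectability. Since $f\le L$ and $\E f\le1$,
\[
1-\eps\ge\E\min(T_{1/\kappa_1}L,1)\ge\E\min(T_{1/\kappa_1}f,\E f)\ge\E f-o(1)\ge\E[L;L\le B]-o(1).
\]
So for small $\delta$ the test $\1\{L>B\}$ has average power at least $\eps/2$ under the scaled prior. It is nondecreasing and invariant, and it has level $\delta^b$ by Markov's inequality.

\emph{Step 2: one test for all of $\Theta$.} An invariant test has the same average power under a prior and under the average of that prior over the group. So every prior on $\kappa_1\Theta$ admits a nondecreasing test of level $\delta^b$ with average power at least $\eps/2$. The power vectors of nondecreasing tests of level $\delta^b$ form a bounded convex subset of $\R^\Theta$. By the minimax theorem, one such test $\psi$ has $\E_{\kappa_1\mu}\psi\ge\eps/3$ for all $\mu\in\Theta$.

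\emph{Step 3: raising the power and lowering the level.} Let $r=\kappa_1/\kappa$ and $r_0^2=(1+h)/(1+\eps)<1$. Then $r^{-2}=(1+\eps)(1+\beta)/(1+b)$, and
\begin{equation}\label{rb}
r\le r_0,\qquad r^{-2}b\ge r_0^{-2}\beta .
\end{equation}
The first inequality holds because $b\le\beta+h$. The second follows from the first if $b\ge\beta$. Otherwise $b\ge1/h$, and it follows from $b/(1+b)\ge1/(1+h)$.

Let $t=\log(3/\eps)/\{\eps(1-r_0^2)\}$, and define the nondecreasing test $\psi^*=\1\{T_r\psi\ge e^{-t}\}$. For $\mu\in\Theta$ we have $T_r\psi(\kappa\mu+z)=T_r[\psi(\kappa_1\mu+\cdot)](z)$. By \eqref{reverse} and $\psi^{1-r^2}\ge\psi$,
\[
\E_{\kappa\mu}[-\log T_r\psi]\le\frac{\log(3/\eps)}{1-r_0^2}=\eps t .
\]
By Markov's inequality, $\psi^*$ has power at least $1-\eps$ at $\kappa\mu$, and hence at every larger vector.

For the level, apply \eqref{hyper} with $p=\sqrt\ell$ and $q=1+(p-1)/r^2$, so that $q/p\ge(1-1/p)r^{-2}$. This gives
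\[
\E_0\psi^*\le e^{tq}\|\psi\|_p^q\le\exp\Big\{-\frac qp(b\ell-tp)\Big\}\le\exp\big\{-(1-o(1))r^{-2}b\ell\big\}.
\]
By \eqref{rb}, this is at most $e^{-\beta\ell}=\alpha$ for small $\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:size}}

Let $\eta=\eps/4$. If $\theta\bS_j$ is $\eps$-detectable and $\delta\le1$, then $\eps/\sqrt V\le\theta\le\sqrt V$; the lower bound holds because $\TV(\P_\mu,\P_0)\le|\mu|$. Let $\mathcal G$ be the set of integer powers of $1+\eta$ in $[\eps/\sqrt V,2\sqrt V]$. Then $|\mathcal G|\le C_\eps\log V$.

For $t\in\mathcal G$, let $j(t)$ be the smallest index for which $t\bS_{j(t)}$ is $\eps$-detectable. Discard $t$ if there is no such index, or if $\delta(t\bS_{j(t)})>\delta_0(\eta)$. Apply Corollary~\ref{cor:bonf} to the remaining sets $t\bS_{j(t)}$, with level $\eps$ and with $\eta$ in place of $\eps$.

Let $(\theta,j)$ be as in the theorem, and choose $t\in\mathcal G$ with $\theta\le t\le(1+\eta)\theta$. Then $t\bS_j$ is $\eps$-detectable, so $j(t)\le j$ and $\delta(t\bS_{j(t)})\le4\delta$. Thus $t$ was kept if $\delta_1$ is small. Every $S\in\bS_j$ contains a member of $\bS_{j(t)}$. So the power is at least $1-\eta$ when
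\[
\mu\ge(1+\eta)^2\sqrt{1+\frac{\log\log V+\log(C_\eps/\eps)}{\log(1/\delta)-\log4}}\;\theta\1_S .
\]
Since $(1+\eta)^2<1+\eps$, the condition of the theorem implies this one when $\delta_1$ is small. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let the integer $R$ tend to infinity. Put $J=\lceil R^b\rceil$ and $\cV=(\mathbb Z/R\mathbb Z)^{2J+2}$. For $j\le J$, the \emph{slices of direction $j$} are the $R$ sets $B_{j,r}$ of points whose $j$th coordinate equals $r$. Define
\[
k_j=R^{J+j},\qquad a=\sqrt{2\log R}+(\log R)^{1/4},\qquad\theta_j=\frac{a\sqrt{V/R}}{k_j}=aR^{1/2-j}.
\]
Let $\bS_j$ consist of the last terms of chains $\emptyset=S_0\subset S_1\subset\dots\subset S_j$ in which, for $1\le l\le j$, we have $|S_l|=k_l$ and $S_l\setminus S_{l-1}$ lies in a slice of direction $l$. These classes are nested and invariant under translations. We have $\delta=a^2/R$, which gives (i).

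Let $Z_{j,r}=(V/R)^{-1/2}\sum_{i\in B_{j,r}}X_i$. Under any member of $\theta_j\bS_j$, some $Z_{j,r}$ has mean at least $a(1-1/R)$. The test $\1\{\max_rZ_{j,r}>\sqrt{2\log R}\}$ therefore proves (ii).

For (iii), draw $(j,r)$ uniformly. Form a random set $\tilde S$ by including each point $i$ independently with probability
\[
q_i=\frac{k_jR}{V}\Big(\1\{i\in B_{j,r}\}+\frac2R\Big).
\]
The mean of $|\tilde S\cap B_{j,r}|$ is $k_j(1+2/R)$. For $l<j$, the mean of $|\tilde S\cap B_{l,0}|$ is at least $2k_l$. By Chebyshev's inequality, these counts are at least $k_j$ and $k_l$ respectively, outside an event of probability at most $JR^{1-J}\to0$. In that case a chain can be built inside $\tilde S$ one step at a time, so $\tilde S$ contains some $S\in\bS_j$. Otherwise let $S\in\bS_j$ be arbitrary.

Let $\pi$ and $\tilde\pi$ be the laws of $\kappa\theta_j\1_S$ and $\kappa\theta_j\1_{\tilde S}$. The likelihood ratio test for $\pi$ is nondecreasing, so
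\[
\TV(\P_\pi,\P_0)\le\TV(\P_{\tilde\pi},\P_0)+o(1).
\]
It remains to show that the right side tends to zero.

Given $(j,r)$, the coordinates under $\P_{\tilde\pi}$ are independent, with laws $(1-q_i)\mathcal N(0,1)+q_i\mathcal N(t,1)$, where $t=\kappa\theta_j\le1$. If $\zeta,\zeta'$ are independent Bernoulli$(q_i)$ variables, the $\chi^2$ divergence of this law from $\mathcal N(tq_i,1)$ is
\[
\E\exp\{t^2(\zeta-q_i)(\zeta'-q_i)\}-1\le t^4q_i^2 .
\]
The vector $(tq_i)$ is the sum of $\kappa a(V/R)^{-1/2}\1_{B_{j,r}}$, which has norm $\kappa a$, and a constant vector of norm $2\kappa a/\sqrt R\to0$. In particular $\sum_it^4q_i^2=O(a^4/R)\to0$. So $\P_{\tilde\pi}$ is within $o(1)$ in total variation of the law with likelihood ratio
\[
L=\frac1{JR}\sum_{j,r}\exp\{\kappa aZ_{j,r}-\kappa^2a^2/2\}.
\]

Under $\P_0$, the variables $Z_{j,r}$ of one direction are independent, and those of different directions have covariance $1/R$. We may thus write $Z_{j,r}=\xi_{j,r}-\bar\xi_j+\xi_0/\sqrt R$, where $\xi_0$ and the $\xi_{j,r}$ are independent standard normal and $\bar\xi_j=R^{-1}\sum_r\xi_{j,r}$. Since $a\max_j|\bar\xi_j-\xi_0/\sqrt R|\to0$ in probability, $L=(1+o_P(1))L'$, where $L'$ has $\xi_{j,r}$ in place of $Z_{j,r}$.

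For independent centered variables and $p\in(1,2]$, one has $\E|\sum Y_i|^p\le2\sum\E|Y_i|^p$ \citep{vbe}. Therefore
\[
\E|L'-1|^p\le8\exp\big\{(p-1)\big(p\kappa^2a^2/2-\log(JR)\big)\big\}.
\]
This tends to zero if $p$ is chosen with $p\kappa^2<1+b$. So $L\to1$ in probability, and $\E\min(L,1)\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:matrix}}

Let $\eta=\eps/8$, and choose an integer $d$ with $2^{2-d}(1+\eta)/\eta\le\eps/2$. Following \citet{lg}, let $m'$ be obtained from $m$ by keeping its $d$ leading binary digits and setting the others to zero. Define $n'$ likewise. Then $(1-2^{1-d})m\le m'\le m$, and at most $C_\eps\log(eM)\log(eN)$ pairs $(m',n')$ arise.

We claim that if $\theta\bS_{m,n}$ is $\eps$-detectable, then $(1+\eta)\theta\bS_{m',n'}$ is $(\eps/2)$-detectable. Let $L$ be the likelihood ratio of the uniform prior on $\theta\bS_{m,n}$. The average power of $\1\{L>1\}$ exceeds its null rejection probability by at least $\eps$. Draw $S$ uniformly from $\bS_{m,n}$, and let $S'$ be a uniform $m'\times n'$ submatrix of $S$. Each entry of $S$ lies outside $S'$ with probability at most $2^{2-d}$.

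With $Z$ an independent standard Gaussian vector, put $X=\theta\1_S+Z$ and $X'=(1+\eta)\theta\1_{S'}+Z$. The function $\log L$ is convex, and $w=\nabla\log L(X)$ is nonnegative. Hence
\[
\log L(X')-\log L(X)\ge\theta\Big\{\eta\sum_{i\in S}w_i-(1+\eta)\sum_{i\in S\setminus S'}w_i\Big\}.
\]
Given $(S,Z)$, the vector $w$ is fixed. By Markov's inequality, the right side is negative with probability at most $2^{2-d}(1+\eta)/\eta\le\eps/2$. So the same test loses at most $\eps/2$ of its average power. It is invariant under row and column permutations, so its power is the same for all $S'\in\bS_{m',n'}$. This proves the claim.

For each pair $(m',n')$, choose $t$ such that $t\bS_{m',n'}$ is $(\eps/2)$-detectable, within a factor $1+\eta$ of the infimum of such values. Discard the pair if $\delta(t\bS_{m',n'})>\delta_0(\eta)$. Apply Corollary~\ref{cor:bonf} to the remaining sets, with level $\eps$ and with $\eta$ in place of $\eps$.

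For $(\theta,m,n)$ as in the theorem, the claim gives $t\le(1+\eta)^2\theta$, and so $\delta(t\bS_{m',n'})\le4\delta$. Every $m\times n$ submatrix contains an $m'\times n'$ one. Since $(1+\eta)^3<1+\eps$, the proof ends as that of Theorem~\ref{thm:size}. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}\label{sec:proofrank}

Consider positive densities $q_t$ with respect to a probability measure $P$, defined for small $t\ge0$, with $q_0=1$. Put $h_t=(q_t-1)/t$. Call the family \emph{regular with information $I$} if $h_t\to h$ pointwise as $t\downarrow0$, $\int h^2dP=I$, and $\sup_{0<t\le\eta}h_t^2/\inf_{0\le t\le\eta}q_t$ is integrable for some $\eta>0$.

If $\phi$ is finite near $0$, then $q_t=f_{ct}$ is regular with information $c^2$. This includes the Gaussian model. If $s$ is bounded on $[0,1]$ with integral zero, then $q_t=1+ts$ is regular with information $\|s\|_2^2$.

\begin{lem}\label{lem:compare}
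Let $(q_t)$ and $(q_t')$ be regular with informations $I>I'$. There is $\eta>0$ such that the following holds for every $V$ and every finitely supported prior $\pi$ on $[0,\eta]^{\cV}$. Let $L=\int\prod_iq_{\mu_i}(x_i)\,\pi(d\mu)$, and let $\Delta=1-\E\min(L,1)$ be the total variation distance between the mixture and the null. Define $L'$ and $\Delta'$ likewise. Then
\[
1-\Delta\le2(1-\Delta')\qquad\text{and}\qquad\Delta\ge\Delta'^2 .
\]
\end{lem}

\begin{proof}
Let $w$ be a finitely supported distribution on $[0,\eta]$ with mean $\bar t$. Put $q_w=\int q_t\,w(dt)$ and
\[
A(w,\lambda)=\int\frac{(q_w-1)^2}{1-\lambda+\lambda q_w}\,dP,\qquad0\le\lambda\le1 .
\]
The function $q_w-1$ is $\bar t$ times an average of the $h_t$. By dominated convergence, $A(w,\lambda)=(I+o(1))\bar t^{\,2}$ as $\eta\to0$, uniformly in $w$ and $\lambda$. Fix $\eta$ so that $A\ge A'$ always.

We show that $\E[L/(1+L)]\le\E[L'/(1+L')]$ by changing the family one coordinate at a time. Given the other coordinates, the likelihood ratio is $zq_w(x_i)$ or $zq'_w(x_i)$, with the same $z>0$ and the same $w$. With $\lambda=z/(1+z)$, a direct calculation gives
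\[
\int\frac{zq_w}{1+zq_w}\,dP=\lambda-\lambda^2(1-\lambda)A(w,\lambda).
\]
So no change from $q'$ to $q$ increases the expectation.

The first claim follows from $\frac12\min(L,1)\le L/(1+L)\le\min(L,1)$. For the second, note that $2-4\E[L/(1+L)]=\E[(L-1)^2/(1+L)]$, which lies between $2\Delta^2$ and $2\Delta$.
\end{proof}

\emph{Step 1: the quantile scale.} Let $G_\nu$ be the distribution function of $\nu$. Put $U_i=G_\nu(X_i-)+\xi_i\nu(\{X_i\})$, where the $\xi_i$ are the independent uniform variables used to break ties. The $U_i$ have the same ranks as the data. Under $f_\theta$, the variable $U_i$ has the nondecreasing density $f_\theta\circ G_\nu^{-1}$ on $[0,1]$. Let
\[
D_\theta(u)=\int_u^1(f_\theta\circ G_\nu^{-1}-1),\qquad D(u)=\int_u^1G_\nu^{-1}.
\]
These functions are concave and vanish at $0$ and $1$, and $D>0$ on $(0,1)$. Since the family is stochastically increasing, $D_\theta$ is nondecreasing in $\theta$. By dominated convergence, $(f_\theta-1)/\theta\to x$ in $L^1(\nu)$ as $\theta\downarrow0$. Hence $D_\theta/\theta\to D$ uniformly. As $D_\theta\le1$, we also get $\|D_\theta\|_\infty\le C_\nu\theta$ for all $\theta$.

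\emph{Step 2: a score from a countable list.} Call $s$ a \emph{score} if it is a polynomial with rational coefficients, nondecreasing on $[0,1]$, with $\int_0^1s=0$ and $\|s\|_2>1$. We claim that for given $\nu$ and $\eps$ there is a score such that
\begin{equation}\label{dom}
t\int_u^1s\le D_{(1+\eps)t}(u)\qquad\text{for all }u\in[0,1]\text{ and all small }t\ge0 .
\end{equation}
For a concave sequence $d_0,\dots,d_K$ with $d_0=d_K=0$, let
\[
W(u)=\sum_ld_l\binom Klu^l(1-u)^{K-l},\qquad s=-W'.
\]
Then $W$ is concave, $\int_u^1s=W(u)$, and $\int_0^1s=0$. If $d_l=(1+\eps/2)D(l/K)$, then $s$ is a Kantorovich polynomial of $(1+\eps/2)G_\nu^{-1}$. These polynomials converge to the function in $L^2[0,1]$ as $K\to\infty$ \citep[Section 2.1]{lorentz}. Since $\|G_\nu^{-1}\|_2=1$, we have $\|s\|_2>1$ for some $K$.

Move to a nearby rational concave sequence, keeping $d_0=d_K=0$, $\|s\|_2>1$ and $d_l<(1+\eps)D(l/K)$ for $0<l<K$. For small $t$ we then have $td_l\le D_{(1+\eps)t}(l/K)$ for all $l$. Jensen's inequality for the concave function $D_{(1+\eps)t}$ gives \eqref{dom}.

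\emph{Step 3: the test.} Enumerate by $r=1,2,\dots$ the triples $(s,\eta,C)$ in which $s$ is a score, $C$ is a positive integer, and $\eta>0$ is a rational number with two properties: $\eta\|s\|_\infty\le1/2$, and Lemma~\ref{lem:compare} holds with this $\eta$ for $q_t=1+ts$ and the Gaussian family $q'_t$.

Let $\mathcal A_r$ be the set of product laws on $[0,1]^{\cV}$, with continuous marginal distribution functions $G_i$, for which some $\mu\in\Theta$ satisfies
\[
\max_i\mu_i\le\eta,\qquad\sum_i\mu_i\le C\sqrt V,\qquad\sum_i\sup_u|G_i(u)-u|\le C\sqrt V,
\]
and each $G_i$ stochastically dominates the density $1+\mu_is$. By Steps 1 and 2, under the assumptions of the theorem the law of $U=(U_i)$ eventually lies in $\mathcal A_r$, for one fixed $r$.

Let $\psi_r$ be a test based on the ranks that minimizes its null rejection probability plus its largest type II error over $\mathcal A_r$. Call the minimum $e_r$. (If $\mathcal A_r$ is empty, take $\psi_r=0$ and $e_r=0$.) Let $\pv_r$ be the permutation $p$-value of the statistic $\psi_r$, and define
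\[
\pv=\min\big(1,\min_r2^r\pv_r\big).
\]
Only finitely many $r$ matter, since $\pv_r\ge1/V!$. By the union bound, $\pv$ is a rank $p$-value. When $\psi_r\ge1/2$, Markov's inequality gives $\pv_r\le2e_r$. Under any law in $\mathcal A_r$, this event has probability at least $1-2e_r$. It remains to show that $e_r\to0$ for fixed $r$.

\emph{Step 4: the risk.} Tests based on the ranks form a finite-dimensional cube. By the minimax theorem, it suffices to bound the Bayes risk uniformly over finitely supported priors on $\mathcal A_r$. Choosing one $\mu$ for each law turns such a prior into a prior $\pi$ on $\Theta$. Put
\[
L(u)=\int\prod_i\big(1+\mu_is(u_i)\big)\,\pi(d\mu).
\]
Under the uniform law on $[0,1]^{\cV}$, Lemma~\ref{lem:compare} gives $\E\min(L,1)\le\tau$, where $\tau\to0$ is twice the worst-case sum of errors of the Gaussian test.

Fix $y>0$. Under the null, $L(U)>e^{-y}$ with probability at most $e^y\tau$. Under the density $L$, the event $L(U)\le e^y$ has probability $\E[L;L\le e^y]\le e^y\tau$. The same bound holds under the prior on $\mathcal A_r$, by stochastic domination, because $L$ is nondecreasing.

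Let $\hat U$ be the vector of ranks divided by $V$. Differentiating each factor of $L$ shows that
\[
|\log L(\hat U)-\log L(U)|\le2\|s'\|_\infty C\sqrt V\,\|\hat U-U\|_\infty .
\]
We have $\hat U_i=\hat G(U_i)$, where $\hat G$ is the empirical distribution function. Symmetrization and Doob's inequality for the simple random walk give $\E\|\hat G-\E\hat G\|_\infty\le4/\sqrt V$ for any independent observations. So $\E\|\hat U-U\|_\infty\le(C+4)/\sqrt V$, both under the null and on $\mathcal A_r$.

The rank test $\1\{L(\hat U)>1\}$ therefore has Bayes risk at most
\[
2e^y\tau+4\|s'\|_\infty C(C+4)/y .
\]
The bound does not depend on the prior. Letting $\tau\to0$ and then $y\to\infty$ shows that $e_r\to0$. \qed

\subsection{Proof of Corollary~\ref{cor:rank}}

Choose $\eps_V\to0$ so slowly that $\delta_1(\eps_V)\ge1/\log\log V$ for large $V$. Take the test of Theorem~\ref{thm:size} or Theorem~\ref{thm:matrix} with $\eps=\eps_V$. Let $\Theta$ be the set of nonnegative vectors at which its power is at least $1-\eps_V$, and let $\pv$ be given by Theorem~\ref{thm:rank}. This construction depends only on the family.

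Choose $\kappa'>\sqrt{1+b}$ and $\eps>0$ with $(1+\eps)^2\kappa'\le\kappa$. In the $\nu$-model, every prior on $\theta\bS$ gives a mixture at total variation distance at least $\gamma$ from the null. Apply Lemma~\ref{lem:compare} with $q'_t=f_t$ and with $q_t$ the Gaussian family of mean $(1+\eps)t$. Since $\theta\to0$, eventually every prior on $(1+\eps)\theta\bS$ gives distance at least $\gamma^2$ in the Gaussian model. By the minimax theorem, this set is $(\gamma^2/2)$-detectable there.

By \eqref{regime} and $\Lambda\ge\log V$, we eventually have $(1+\eps)^2\delta\le1/\log\log V$. Theorem~\ref{thm:size} or Theorem~\ref{thm:matrix} then shows that $\mu=\kappa'(1+\eps)\theta\1_S$ eventually lies in $\Theta$. We have $\max_i\mu_i\to0$ and $\theta_i\ge(1+\eps)\mu_i$, so Theorem~\ref{thm:rank} applies. \qed

\end{document}
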